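# When is a turnpike strong? A sharp growth threshold for nonautonomous variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski characterized the strong turnpike property of nonautonomous variational problems by three conditions. One of them, uniqueness of an overtaking optimal function, separates it from the ordinary turnpike property. We determine when this condition can be omitted. We consider the $C^2$ integrands $f(t,x,u)$ of his class that have $f_{uu}>0$, are comparable to a regular convex function of $|u|$, and satisfy $|f_x|\le C(1+|f|)\Theta(|f_u|)$ locally in $(t,x)$, with $\Theta$ nondecreasing. The turnpike property implies the strong one for all such integrands if and only if $\Theta$ does not grow faster than every power. The same condition is necessary and sufficient for all their minimizers to be $C^2$. For every faster $\Theta$ we construct a real analytic integrand which has the turnpike property and two overtaking optimal functions from every initial state.

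*Mathematics subject classification:* 49J99, 49N60.
*Keywords and phrases:* overtaking optimal function, singular minimizer, Tonelli–Morrey condition, turnpike property.

## 1. Introduction and main results

We consider the problems

$$\int_{T_1}^{T_2} f(t,v(t),v'(t))\,dt\to\min,\qquad v(T_1)=x,\quad v(T_2)=y, \tag{P}$$

over absolutely continuous (a.c.) functions $v:[T_1,T_2]\to\mathbb R^n$, where $n\ge1$. Write $I^f(T_1,T_2,v)$ for the integral and $U^f(T_1,T_2,x,y)$ for its infimum. A function $v$ is a *$\delta$-approximate solution* if
$$I^f(T_1,T_2,v)\le U^f(T_1,T_2,v(T_1),v(T_2))+\delta,$$
and a *solution* if this holds with $\delta=0$. Both properties pass to subintervals.

A turnpike theorem asserts that approximate solutions on long intervals follow one fixed path, except near the ends. Such theorems originate in mathematical economics; see [9] for a recent survey. Zaslavski [12, 13] characterized two versions of this behaviour in the following class.

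Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. The class $\mathcal M$ consists of the continuous $f:[0,\infty)\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that:

- **(A.i)** $f$ is bounded whenever $(x,u)$ is restricted to a bounded set.
- **(A.ii)** $f(t,x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$.
- **(A.iii)** Given $M,\epsilon>0$, one can find $\Gamma,\delta>0$ so that $|x_1|,|x_2|\le M$, $|x_1-x_2|\le\delta$ and $|u|\ge\Gamma$ imply, for all $t$,
$$|f(t,x_1,u)-f(t,x_2,u)|\le\epsilon\max\{f(t,x_1,u),f(t,x_2,u)\}.$$
- **(A.iv)** The functions $f(t,\cdot,\cdot)$, $t\ge0$, are uniformly equicontinuous on bounded sets.

The integrand $f$ has the *turnpike property* (TP) if some bounded locally a.c. function $X:[0,\infty)\to\mathbb R^n$, called a turnpike, satisfies the following. For all $K,\epsilon>0$ there are $\delta,L>0$ such that, if $T_1\geq 0$ and $T_2\ge T_1+2L$, every $\delta$-approximate solution with $|v(T_1)|,|v(T_2)|\le K$ obeys $|v-X|\le\epsilon$ on $[T_1+L,T_2-L]$. It has the *strong turnpike property* (STP) if $X,\delta,L$ can be chosen so that this inequality also extends up to each endpoint $T_i$ at which $|v(T_i)-X(T_i)|\le\delta$.

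A locally a.c. function $v$ on $[0,\infty)$ is *good* if $I^f(0,T,v)-I^f(0,T,w)$ is bounded above in $T$ for every locally a.c. $w$. It is *overtaking optimal* if the upper limit of this difference, as $T\to\infty$, is nonpositive whenever $w(0)=v(0)$.

**Theorem A** ([13, Theorem 1.3]). *An integrand $f\in\mathcal M$, convex in $u$, has* (STP) *with a given bounded locally a.c. turnpike $X$ exactly when the following hold.*

- **(P1)** *The difference of any two good functions tends to zero at infinity.*
- **(P2)** *$X$ is overtaking optimal, and no other overtaking optimal function starts at $X(0)$.*
- **(P3)** *For all $K,\epsilon>0$ there are $\delta,l>0$ such that every $\delta$-approximate solution on an interval of length $l$, with end values of norm at most $K$, is at some time within $\epsilon$ of $X$.*

Conditions (P1) and (P3) characterize (TP) [12]. They survive any change of $X$ on a bounded interval, so (P2) certainly cannot be omitted for a prescribed $X$. Our question is whether $X$ can always be *chosen* to satisfy (P2), that is, whether (TP) implies (STP). For smooth $f$ with $f_{uu}>0$ one would expect so, because optimal trajectories are usually unique from almost every initial state. We show that the answer depends on the growth of $f_x$, and we find the exact threshold.

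Call an even $C^\infty$ function $\ell:\mathbb R\to[1,\infty)$ a *growth function* if $\ell''>0$, $\ell'(s)\to\infty$ as $s\to\infty$, and

$$\sup_{s\ge1}\frac{\ell(s)\ell''(s)}{\ell'(s)^2}<\infty,\qquad \sup_{s\ge0}\frac{s\psi(s)}{\ell(s)}<\infty. \tag{1.1}$$

The second inequality expresses compatibility with (A.ii). The other requirements hold for $(1+s^2)^{p/2}$ with $p>1$, for $1+s\operatorname{arsinh}s$, and for $\cosh s$. Growth functions exist for every $\psi$ (Lemma 2.6).

Let $\Theta:[0,\infty)\to[1,\infty)$ be nondecreasing. Denote by $\mathcal T(\ell,\Theta)$ the set of $f\in\mathcal M\cap C^2$ with $f_{uu}$ positive definite and with the following property: for every compact set of points $(t,x)$ there is $C$ such that, for all $u$,

$$C^{-1}\ell(|u|)-C\le f\le C\ell(|u|), \tag{1.2}$$

$$|f_x|\le C(1+|f|)\,\Theta(|f_u|). \tag{1.3}$$

We call $\Theta$ *superpolynomial* if $\Theta(y)/y^m\to\infty$ as $y\to\infty$ for every $m$.

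**Theorem 1.1.** *For every growth function $\ell$ and every nondecreasing $\Theta\geq 1$, the following are equivalent.*

1. *$\Theta$ is not superpolynomial.*
2. *Every $f\in\mathcal T(\ell,\Theta)$ with* (TP) *has* (STP).
3. *Every real analytic $f\in\mathcal T(\ell,\Theta)$ with* (TP) *has* (STP).
4. *For every $f\in\mathcal T(\ell,\Theta)$, all solutions of* (P) *are $C^2$.*

This follows at once from the next two theorems.

**Theorem 1.2.** *Let $f\in\mathcal T(\ell,\Theta)$, where $\Theta$ is not superpolynomial. Then every solution of* (P) *is $C^2$. If $f$ has* (TP), *then for almost every $z\in\mathbb R^n$ exactly one overtaking optimal function $X_z$ starts at $z$, and $f$ has* (STP) *with turnpike $X_z$.*

**Theorem 1.3.** *Let $\ell$ be a growth function and let $\Theta$ be superpolynomial. There are $d>0$ and a real analytic $f\in\mathcal T(\ell,\Theta)$, with $f_{uu}$ between two positive multiples of the Hessian of $\ell(|u|)$, such that:*

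1. *$f$ has* (TP) *with turnpike $0$.*
2. *For every $T\ge24$ and all $x,y\in\mathbb R^n$, problem* (P) *on $[0,T]$ has two solutions at uniform distance $d$, and has no Lipschitz solution.*
3. *At least two overtaking optimal functions start at every point of $\mathbb R^n$.*
4. *$f$ does not have* (STP) *with any turnpike.*

In particular, (STP) is strictly stronger than (TP) among the analytic integrands with $f_{uu}>0$ in every class $\mathcal M$.

When $\ell=(1+s^2)^{p/2}$, convexity and (1.2) make $|f_u|$ comparable to $|u|^{p-1}$ for large $|u|$. Theorem 1.2 then covers every bound $|f_x|\le C(1+|u|)^m$. Conversely, for any nondecreasing superpolynomial $\Phi\ge1$, Theorem 1.3 with $\Theta(y)=\Phi(y^{1/p})^{1/2}$ gives a counterexample with $|f_x|\le C\Phi(|u|)$, locally in $(t,x)$.

The closest earlier work on the regularity side concerns conditions of Tonelli–Morrey type, which bound $|f_x|$ linearly in terms of $|f|$ and $|f_u|$; see Clarke and Vinter [4]. Theorem 1.1 shows that, under (A.iii) and (1.2), any polynomial factor in $|f_u|$ is allowed and no superpolynomial factor is. Singular minimizers of smooth strictly convex integrands were found by Ball and Mizel [1], under standard growth conditions by Sychev [8], and without the Lavrentiev phenomenon by Gratwick [5]. Here the singularity must also respect (A.iii) and (1.3), and it must attract the solutions for *all* boundary data.

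Our proofs borrow several ideas. Making a curve with slowly varying slope optimal by a small continuous weight goes back to Gratwick and Preiss [7] and Gratwick [6], who treat nonsmooth integrands. The level set argument in Section 3 is of the type used by Caffarelli and Peral [2]. Deducing uniqueness from differentiability of a value function is classical [3].

## 2. Auxiliary results

We use the standard facts of the direct method. On a fixed compact interval, a bound on $\int(\psi(|v|)+\psi(|v'|)|v'|)$ makes a family of functions uniformly bounded and equicontinuous. For continuous integrands that are convex in $u$ and satisfy such a coercivity bound, every minimizing sequence of (P) has a subsequence converging uniformly to a solution.

**Proposition 2.1** ([11, 12]; [13, Propositions 1.1, 2.2, 2.4 and 4.2]). *Let $f\in\mathcal M$.*

1. *For each $K$, the $1$-approximate solutions on intervals of length at least $1$, with end values of norm at most $K$, are uniformly bounded.*
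2. *Overtaking optimal functions are good. A good function $v$ is bounded, and so is $T\mapsto I^f(0,T,v)-U^f(0,T,v(0),v(T))$.*
3. *If $f$ is convex in $u$ and satisfies* (P1), *an overtaking optimal function starts at every point.*

An overtaking optimal function is a solution on each compact interval, since otherwise it could be improved there.

**Proposition 2.2** ([4, Theorem 2.1]). *Let $f\in\mathcal M\cap C^2$ have $f_{uu}>0$, and let $v$ solve* (P). *Let $\Omega$ be the set of $\tau\in[T_1,T_2]$ at which $|v(t)-v(s)|/(t-s)$ has finite lower limit as $s,t\to\tau$ with $s\le\tau\le t$ and $s\neq t$. Then $\Omega$ is relatively open and has full measure. On $\Omega$ the function $v$ is $C^2$ and satisfies the Euler–Lagrange equation.*

**Proposition 2.3** ([10, Lemma 6]). *If $G\in C^2(\mathbb R^k)$ and $e$ is a positive continuous function on $\mathbb R^k$, there is a real analytic $g$ with $|\partial^\alpha(g-G)|<e$ for $|\alpha|\le2$.*

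**Lemma 2.4.** *If $f\in\mathcal M$ has* (TP) *with turnpike $X$, then $v(t)-X(t)\to0$ for every good $v$. In particular* (P1) *holds.*

*Proof.* Put $D(s,t)=I^f(s,t,v)-U^f(s,t,v(s),v(t))$. Then $0\le D(s,t)\le D(0,t)-D(0,s)$. By Proposition 2.1, $v$ and the nondecreasing function $D(0,\cdot)$ are bounded. So for each $\delta>0$, $v$ is a $\delta$-approximate solution on all sufficiently late intervals. Now apply (TP). □

From now on $\ell$ is a growth function, and $\rho=1+\ell'$ on $[0,\infty)$. Since $\ell$ is even, $u\mapsto\ell(|u|)$ is $C^\infty$. Its Hessian is positive definite.

**Lemma 2.5.** *There is $\kappa\ge1$ such that*

$$\rho(s_2)\le\kappa\rho(s_1)\quad\text{whenever } s_1,s_2\ge0,\ \ell(s_2)\le2\ell(s_1). \tag{2.1}$$

*Put $\sigma=\ell/(\kappa\rho)$. If $g$ is convex on $\mathbb R^n$ and $0\le g(u)\le A\ell(|u|)$ for all $u$, then for $|h|\le\sigma(|u|)$,*

$$\ell(|u+h|)\le2\ell(|u|),\qquad g(u+h)-g(u)\le2A\kappa\rho(|u|)|h|. \tag{2.2}$$

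*Proof.* Let $N$ be the first supremum in (1.1). The positive continuous function $\rho/\ell^N$ is nonincreasing on $[1,\infty)$, which gives (2.1).

If $s_2>s\geq0$ and $\ell(s_2)=2\ell(s)$, then $\ell(s)\le\rho(s_2)(s_2-s)\le\kappa\rho(s)(s_2-s)$. Hence $s+\sigma(s)\le s_2$, which proves the first inequality in (2.2). For the second, write $\sigma=\sigma(|u|)$ and use convexity:
$$g(u+h)-g(u)\le\frac{|h|}{\sigma}\,g\Big(u+\sigma\frac{h}{|h|}\Big)\le\frac{2A\ell(|u|)|h|}{\sigma}.\qquad\square$$

**Lemma 2.6.** *A growth function exists for every $\psi$.*

*Proof.* Choose $y_1\ge1$ and $y_{j+1}\ge2y_j$ with $y_j\ge(j+2)\psi(j+2)$. Set $S(y)=\sum_{j\ge1}y/(y+y_j)$. This is a smooth bijection of $[0,\infty)$ with
$$S'>0,\qquad S''<0,\qquad -yS''\le2S',\qquad S(y_j)\le j+1.$$
Its inverse $Y$ therefore satisfies $Y''>0$, $YY''\le2(Y')^2$, $Y(s)\le sY'(s)$, and $Y(s)\ge s\psi(s)$ for $s\ge2$. The function $\ell(s)=Y(2+s^2)$ has $\ell\ell''/(\ell')^2\le2+(2+s^2)/(2s^2)$, and it is a growth function. □

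## 3. Regularity of solutions

Let $f\in\mathcal T(\ell,\Theta)$ and let $v$ be a solution on $J_0=[T_1,T_2]$. In this section $t\in J_0$ and $|x|\le\max|v|+1$. By (A.iii), (A.iv) and (1.2),

$$|f(t,x_1,u)-f(t,x_2,u)|\le\omega(|x_1-x_2|)\,\ell(|u|), \tag{3.1}$$

where $\omega$ is nondecreasing and $\omega(0+)=0$. After adding a constant to $f$, we may also assume that, for some $A\ge1$,

$$A^{-1}\ell(|u|)\le f(t,x,u)\le A\ell(|u|). \tag{3.2}$$

Write $\rho_v=\rho(|v'|)$, and define finite measures on $J_0$ by
$$d\nu=\ell(|v'|)\,dt,\qquad d\mu=\rho_v^{-1}\,d\nu.$$
Put $N(\lambda)=\nu\{\rho_v>\lambda\}$. The next lemma does not use (1.3).

**Lemma 3.1.** *For every $m$, $N(\lambda)=O(\lambda^{-m})$ as $\lambda\to\infty$.*

*Proof.* For large $s$, define $s^*\in[1,s]$ by $\ell(s^*)=\ell(s)/(2A^2)$. Convexity and repeated use of (2.1) give $C_1\ge1$ such that

$$s-s^*\le\ell(s)/\ell'(s^*)\le C_1\ell(s)/\rho(s). \tag{3.3}$$

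Set $b=16A^2\kappa C_1$. Let $\lambda$ be large, and let $J\subset J_0$ be an interval with $0<\nu(J)\le\lambda\mu(J)$. The sets $E=J\cap\{\rho_v>b\lambda\}$ and $G=J\cap\{\rho_v\le2\lambda\}$ are disjoint, and

$$\mu(G)\ge\frac{\mu(J)}2,\qquad \mu(E)\le\frac{\nu(E)}{b\lambda}\le\frac{\mu(J)}b. \tag{3.4}$$

We slow $v$ down on $E$ and recover the lost displacement on $G$. With $s=|v'|$, put $\Delta=\int_E(1-s^*/s)v'\,dt$. By (3.3), $|\Delta|\le C_1\mu(E)$. Let $w$ agree with $v$ at the left end of $J$, and let
$$w'=\frac{s^*}{s}v'\ \text{ on }E,\qquad w'=v'+\frac{\Delta}{\mu(G)}\frac{\ell(|v'|)}{\rho_v}\ \text{ on }G,\qquad w'=v'\ \text{ elsewhere}.$$
Then $w$ also agrees with $v$ at the right end, and
$$|w-v|\le2C_1\mu(E)\le d_\lambda:=2C_1\nu(J_0)/\lambda.$$

By (3.4), $|\Delta|/\mu(G)\le1/\kappa$, so (2.2) applies on $G$. Together with (3.2) on $E$, it gives
$$\int_J\big[f(t,v,w')-f(t,v,v')\big]dt\le-\frac{\nu(E)}{2A}+4A\kappa\lambda|\Delta|\le-\frac{\nu(E)}{4A}.$$
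Moreover $\ell(|w'|)\le2\ell(|v'|)$ on $J$. By (3.1), replacing $f(t,v,w')$ by $f(t,w,w')$ changes the integral by at most $2\omega(d_\lambda)\nu(J)$. Since $v$ is a solution,

$$\nu(J\cap\{\rho_v>b\lambda\})\le8A\,\omega(d_\lambda)\,\nu(J). \tag{3.5}$$

Now let $\lambda>2\nu(J_0)/\mu(J_0)$. Apply the Calderón–Zygmund decomposition to $\rho_v$ at height $\lambda/2$, bisecting intervals into halves of equal $\mu$-measure. We obtain nonoverlapping intervals $J_i$ with
$$\tfrac12\lambda\mu(J_i)<\nu(J_i)\le\lambda\mu(J_i),$$
such that $\rho_v\le\lambda/2$ almost everywhere outside their union. Since $\nu(J_i\cap\{\rho_v\le\lambda/4\})\le\nu(J_i)/2$, we have $\sum_i\nu(J_i)\le2N(\lambda/4)$. Summing (3.5) yields
$$N(b\lambda)\le16A\,\omega(d_\lambda)\,N(\lambda/4).$$
As $\omega(d_\lambda)\to0$, for each $m$ we get $N(4b\lambda)\le(4b)^{-m}N(\lambda)$ for all large $\lambda$. Iteration and the monotonicity of $N$ finish the proof. □

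**Proposition 3.2.** *If $\Theta$ is not superpolynomial, then $v$ is $C^2$ and satisfies the Euler–Lagrange equation on $J_0$.*

*Proof.* Suppose that the set $\Omega$ of Proposition 2.2 is not all of $J_0$. Then a component of $\Omega$ has an endpoint outside $\Omega$, and $v'$ is unbounded on this component. So is $P=f_u(t,v,v')$, by (A.ii) and the inequality $f_u\cdot u\ge f(t,x,u)-f(t,x,0)$.

For every large $y$ there is thus an interval in $\Omega$ on which $y/2\le|P|\le y$ and both bounds are attained. By (2.2), $|P|\le2A\kappa\rho_v$, so $\rho_v>y/(5A\kappa)$ on that interval. Integrating $P'=f_x$ and using (1.2) and (1.3), we obtain
$$y/2\le C\,\Theta(y)\,N\big(y/(5A\kappa)\big).$$
Lemma 3.1 now shows that $\Theta$ is superpolynomial, a contradiction. □

## 4. Overtaking optimal trajectories: proof of Theorem 1.2

The first assertion is Proposition 3.2. Suppose that $f$ has (TP) with turnpike $X$. By Lemma 2.4 and Proposition 2.1, (P1) holds and an overtaking optimal function $v$ starts at each $z$. Fix a good function $Y$ and put
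$$\pi(z)=\liminf_{T\to\infty}\big[I^f(0,T,v)-I^f(0,T,Y)\big].$$
This is finite because $v$ and $Y$ are good. By overtaking optimality, it is the least such lower limit among all functions starting at $z$. In particular it does not depend on the choice of $v$.

Using $v(t)+(1-t)_+h$ as a competitor from $z+h$ gives

$$\pi(z+h)\le\pi(z)+\phi_v(h),\qquad \phi_v(h)=I^f(0,1,v+(1-t)h)-I^f(0,1,v). \tag{4.1}$$

By Proposition 3.2, $\phi_v$ is $C^1$ and $\nabla\phi_v(0)=-f_u(0,z,v'(0))$.

Hence every $z$ lies in one of the sets
$$A_k=\{z:\ \pi(z+h)\le\pi(z)+k|h|\text{ for }|h|\le1\},\qquad k=1,2,\dots$$
On the intersection of $A_k$ with a ball of diameter $1$, the function $\pi$ is $k$-Lipschitz. So $\mathbb R^n$ is a countable union of sets $E$ on each of which $\pi$ agrees with a Lipschitz function $\pi_E:\mathbb R^n\to\mathbb R$.

At almost every $z\in E$, the function $\pi_E$ is differentiable and $E$ has outer density one. For such $z$, and any overtaking optimal $v$ starting there, (4.1) gives
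$$\big(\nabla\pi_E(z)-\nabla\phi_v(0)\big)\cdot h\le o(|h|)\qquad(z+h\in E,\ h\to0).$$
If the vector in parentheses were nonzero, $E$ would miss a cone near $z$. Therefore $f_u(0,z,v'(0))=-\nabla\pi_E(z)$.

The map $u\mapsto f_u(t,x,u)$ is a diffeomorphism of $\mathbb R^n$, and its inverse is $C^1$ in all variables. In the variables $(x,f_u)$ the Euler–Lagrange equation is thus a first order system with $C^1$ right-hand side. Its initial data are determined by $z$, so $v=X_z$ is unique and satisfies (P2).

Finally, $X_z$ is bounded, and $X_z-X\to0$ by Lemma 2.4. Given $K,\epsilon$, take $\delta,L$ from (TP) for $K$ and $\epsilon/2$. Choose $L'\ge L$ with $|X_z-X|\le\epsilon/2$ on $[L',\infty)$. Then (P3) holds for $X_z$ with $l=2L'$, the required time being the midpoint of the interval. Theorem A gives (STP) with turnpike $X_z$. □

## 5. Basic lemma

The construction starts from the autonomous integrand
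$$f_0(x,u)=\ell(|u|)+\ell(1+|x|^2).$$
By (1.1), $f_0\ge c\max\{\psi(|x|),\psi(|u|)|u|\}$ for some $c>0$. In this section negative times are allowed. We first prove a bound of Keller–Osserman type, which is independent of the boundary data.

**Lemma 5.1.** *There is a constant $B$ with the following property. Let $F\ge0$ be a continuous integrand equal to $f_0$ for $|t|\ge1$. Then every $16$-approximate solution $v$ for $F$ on $[-4,4]$ satisfies*
$$I^F(-3,3,v)\le U^F(-1,1,0,0)+B.$$

*Proof.* Radial motion with speed $1+|x|^2$ joins a point of norm $m$ to the origin in time less than $2$. Its $f_0$-cost is
$$Z(m)=2\int_0^m\frac{\ell(1+y^2)}{1+y^2}\,dy.$$
For $s\in[3,4]$, let $E(s)=I^F(-s,s,v)$ and $m(s)=\max\{|v(-s)|,|v(s)|\}$. Compare $v$ with curves that use this motion at both ends and otherwise rest at $0$ outside $[-1,1]$. We get
$$E(s)\le B_0+2Z(m(s)),\qquad B_0=U^F(-1,1,0,0)+6f_0(0,0)+16.$$

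If $E(3)>B_0$, define an a.c. function $y$ on $[3,4]$ by $E=B_0+2Z(y)$. Then $0<y\le m$, and almost everywhere
$$\frac{4\ell(1+y^2)}{1+y^2}\,y'=E'\ge\ell(1+m^2)\ge\ell(1+y^2).$$
Thus $(\arctan y)'\ge1/4$, and so $y(3)\le\cot(1/4)<4$. In either case $E(3)\le B_0+2Z(4)$. □

The next lemma produces a point through which all solutions pass, even after a bounded perturbation of the integrand.

**Lemma 5.2 (Basic Lemma).** *Let $\Theta$ be superpolynomial. There is $F\in C^\infty(\mathbb R\times\mathbb R^n\times\mathbb R^n)$ with the following properties.*

- **(B1)** *$F=f_0$ for $|t|\ge1$. Everywhere, $F\ge f_0/2$ and $\frac12(f_0)_{uu}\le F_{uu}\le(f_0)_{uu}$.*
- **(B2)** *For $x$ in any bounded set, and uniformly in $(t,u)$, $F$ satisfies an estimate of the form* (3.1), *and*
$$F\le C\ell(|u|),\qquad |F_x|\le C\ell(|u|)\,\Theta\big((|F_u|-1)_+\big).$$
- **(B3)** *If $g$ is continuous and $|g-F|\le1$ for $|t|\le4$, then every solution $v$ for $g$ on $[-4,4]$ has $v(0)=0$ and is not Lipschitz.*

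*Proof.* **Step 1. A curve whose momentum blows up slowly.** Put $\Theta_0(y)=\Theta(y/(32\kappa))^{1/2}$ and
$$H(y)=\sum_{m\ge1}c_my^m,\qquad c_m=2^{-m}\inf_{y>0}y^{-m}\Theta_0(y).$$
All the $c_m$ are positive because $\Theta$ is superpolynomial. Hence $H$ is entire, $H\le\Theta_0$ on $(0,\infty)$, and $yH'(y)/H(y)\to\infty$ as $y\to\infty$.

The function $Q(r)=H^{-1}(1/r)$ is smooth and decreasing on $(0,\infty)$. It satisfies $Q(0+)=\infty$ and

$$r^{-2}\le\Theta\big(Q(r)/(32\kappa)\big). \tag{5.1}$$

As $r\to0$ we have $rQ'/Q\to0$. So $Q(r)=O(r^{-1/2})$, and l'Hôpital's rule gives

$$\int_0^rQ=(1+o(1))\,rQ(r). \tag{5.2}$$

Define $R(r)>0$ by $\ell'(R)=Q$, and put $t(r)=\int_0^rQ/\ell(R)$. Since $\ell(R)\to\infty$ as $r\to0$,

$$t(r)=o(rQ(r)). \tag{5.3}$$

Let $r(t)$ be the inverse function, extended evenly. We regard $Q$ and $R$ also as even functions of $t$. Then

$$\ell(R)\,dt=Q\,|dr|. \tag{5.4}$$

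Fix $\tau_1\in(0,1)$ so small that, for $0<|t|\le\tau_1$, these functions are defined and
$$Q\ge32\kappa,\qquad \ell(R)\ge2\ell(0),\qquad r\le1/(4\kappa).$$
Choose a unit vector $e$ and set
$$\gamma(t)=e\int_0^tR\,ds,\qquad \Lambda=\{(t,x):0<|t|\le\tau_1,\ |x-\gamma(t)|\le r(t)^2\}.$$
By (5.2) and (5.4), $\ell(R)$ is integrable in $t$. So $\gamma$ is a.c. and has finite $f_0$-cost. Also $\ell(R)\le2(\ell(R)-\ell(0))\le2RQ$. Consequently

$$r(t)\le2|\gamma(t)|,\qquad |\gamma(t)|/|t|\to\infty\quad(t\to0). \tag{5.5}$$

**Step 2. Following $\gamma$ costs little.** Let $\alpha<0<\beta$, and let $v$ be a.c. on $[\alpha,\beta]$ with $(\alpha,v(\alpha)),(\beta,v(\beta))\in\Lambda$. Put $w=\gamma+h$, where
$$h(t)=\Big(\frac{2r(t)}{r(\beta)}-1\Big)_+\big(v(\beta)-\gamma(\beta)\big)\quad\text{on }[0,\beta],$$
and $h$ is given on $[\alpha,0]$ by the same formula with $\alpha$ in place of $\beta$. Then $w$ and $v$ have the same end values.

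Write $\bar r=\max\{r(\alpha),r(\beta)\}$, and let $\bar Q,\bar R$ be the values of $Q,R$ at $r=\bar r$. We claim that

$$I^{f_0}(\alpha,\beta,w)+2(\beta-\alpha)-I^{f_0}(\alpha,\beta,v)\le\eta(\bar r)\,\bar r\bar Q, \tag{5.6}$$

where $\eta\geq0$ is nondecreasing, $\eta(0+)=0$, and $\eta$ is independent of $v,\alpha,\beta$. There are three contributions.

First, $w$ is uniformly bounded. So by (5.3),
$$\int_\alpha^\beta\big(\ell(1+|w|^2)+2\big)dt\le Ct(\bar r)=o(\bar r\bar Q).$$

Second, $|h'|\le2\bar r\ell(R)/Q\le\sigma(R)$. By (2.2) and (5.4),
$$\int_\alpha^\beta\big(\ell(|w'|)-\ell(R)\big)dt\le8\kappa\bar r\int_\alpha^\beta\ell(R)\,dt\le16\kappa\bar r\int_0^{\bar r}Q\,dr=o(\bar r\bar Q).$$

Third, convexity gives $\ell(|v'|)\ge\ell(\bar R)+\bar Q(e\cdot v'-\bar R)$, and the end conditions give $\int_\alpha^\beta e\cdot v'\,dt\ge\int_\alpha^\beta R\,dt-2\bar r^2$. Hence
$$\int_\alpha^\beta\big(\ell(R)-\ell(|v'|)\big)dt\le2\bar r^2\bar Q+\int_\alpha^\beta\big[\ell(R)-\ell(\bar R)-\bar Q(R-\bar R)\big]dt.$$
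Here $R\ge\bar R$ and $R-\bar R\ge(\ell(R)-\ell(\bar R))/Q$. So the bracket is at most $(1-\bar Q/Q)\ell(R)$. By (5.4) and (5.2), its integral is at most
$$2\int_0^{\bar r}(Q-\bar Q)\,dr=o(\bar r\bar Q).$$

Adding the three estimates and using $\ell(1+|v|^2)\ge0$ proves (5.6).

**Step 3. A discount for fast motion in $\Lambda$.** Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,1/2]$, and $\chi'=1$ on $[1,\infty)$. For $0<|t|\le\tau_1$ put
$$q(t)=\frac{Q}{4\kappa},\qquad k(t,u)=\int_0^{|u|}q(t)\,\chi\big(\ell'(s)/q(t)\big)\,ds,$$
and let $k(0,u)=0$.

The function $k$ vanishes where $\ell'(|u|)\le q(t)/2$. It therefore vanishes near every point with $t=0$ or $u=0$, and it is $C^\infty$. Its first and second radial derivatives lie in $[0,\ell']$ and $[0,\ell'']$ respectively. Thus

$$0\le k\le\ell(|u|),\qquad |k_u|\le\ell'(|u|),\qquad 0\le k_{uu}\le(f_0)_{uu}. \tag{5.7}$$

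Define $R_*\ge0$ by $\ell(R_*)=\ell(R)/2$. By (2.1), $\ell'\ge Q/\kappa-1\ge2q$ on $[R_*,R]$. Since $\chi(y)\ge y-1$,

$$k(t,\gamma'(t))\ge\int_{R_*}^R(\ell'-q)\,ds\ge\ell(R)/4. \tag{5.8}$$

For small $r>0$, choose a smooth function $\varepsilon(r)>16\eta(4r)$ with $\varepsilon(0+)=0$. Fix $\tau_0\in(0,\tau_1/2)$ so small that $\varepsilon(r(t))$ is defined and at most $1/2$ for $0<|t|\le2\tau_0$. Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and supported in $(-1,1)$. Set
$$\theta(t,x)=\xi\Big(\frac t{2\tau_0}\Big)\,\varepsilon(r(t))\,\xi\Big(\frac{|x-\gamma(t)|}{r(t)^2}\Big)\qquad(0<|t|<2\tau_0),$$
and $\theta=0$ at all other times. Then $0\le\theta\le1/2$, and $\theta$ is continuous, compactly supported, and zero off $\Lambda$. The product $\theta k$, extended by zero, is $C^\infty$.

Let $\zeta(t)$ be smooth, positive for $\tau_0<|t|<2\tau_0$, and zero elsewhere. With $M>0$ to be chosen, define
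$$F=f_0-\theta k+M\zeta(t)|x-\gamma(t)|^2.$$

Property (B1) follows from (5.7). So do the first two assertions of (B2), because $\theta$ is uniformly continuous.

For the last assertion of (B2), only the term $\theta_xk$ needs attention. We have $|F_u|\ge\ell'(|u|)/2$. Where $k\ne0$, this gives
$$|F_u|-1\ge\frac{Q}{16\kappa}-1\ge\frac{Q}{32\kappa}.$$
At such points (5.1) yields
$$|\theta_x|k\le Cr^{-2}\ell(|u|)\le C\ell(|u|)\,\Theta(|F_u|-1).$$

**Step 4. Proof of (B3).** Consider the curve that equals $\gamma$ on $[-2\tau_0,2\tau_0]$ and returns affinely to $0$ at $t=\pm1$. It shows that $U^F(-1,1,0,0)$ is bounded independently of $M$. By Lemma 5.1, all $16$-approximate solutions for $F$ on $[-4,4]$ satisfy
$$\tfrac12I^{f_0}(-3,3,v)+M\int\zeta|v-\gamma|^2\,dt\le C,$$
with $C$ independent of $M$. They form a uniformly bounded, equicontinuous family on $[-3,3]$. Any uniform limit of them as $M\to\infty$ equals $\gamma$ for $\tau_0\le|t|\le2\tau_0$. We can therefore fix $M$ so that $(\pm\tau_0,v(\pm\tau_0))\in\Lambda$ for all of them.

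Let $g$ and $v$ be as in (B3). Then $v$ is a $16$-approximate solution for $F$. Put
$$\alpha=\sup\{t<0:(t,v(t))\in\Lambda\},\qquad \beta=\inf\{t>0:(t,v(t))\in\Lambda\},$$
so that $-\tau_0\le\alpha\le0\le\beta\le\tau_0$.

Suppose that $\alpha<0<\beta$, and take $w$ from Step 2. On $(\alpha,\beta)$ we have $\zeta=0$ and $\theta(t,v(t))=0$. On the longer of the intervals $[\alpha,0]$ and $[0,\beta]$, we have $w=\gamma$ whenever $r(t)\le\bar r/2$. By (5.8) and (5.4),
$$\int_\alpha^\beta\theta(t,w)k(t,w')\,dt\ge\frac14\int_{\bar r/4}^{\bar r/2}\varepsilon(r)Q(r)\,dr>\eta(\bar r)\,\bar r\bar Q.$$
Together with (5.6) and $|g-F|\le1$, this gives $I^g(\alpha,\beta,w)<I^g(\alpha,\beta,v)$, which is impossible.

Hence $\alpha=0$ or $\beta=0$. So there are nonzero times $t_j\to0$ with $|v(t_j)-\gamma(t_j)|\le r(t_j)^2$. It follows that $v(0)=0$, and (5.5) gives $|v(t_j)|/|t_j|\to\infty$. □

## 6. Proof of Theorem 1.3

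We place two copies of $F$ on the time axis and arrange a tie between two routes joining them.

**Step 1. An analytic family.** Let $G_0(t,x,u)$ equal $F(t-4,x,u)$ for $t\le12$ and $F(t-20,x,u)$ for $t\ge12$. By Lemma 5.1 there is $S$ such that

$$\max_{[11,13]}|v|<S\quad\text{for every }16\text{-approximate solution }v\text{ for }f_0\text{ on }[8,16]. \tag{6.1}$$

Choose a smooth nonzero $\varphi(t,x)\ge0$ with compact support in $(11,13)\times\{|x|>S\}$. Choose a smooth curve $y$ with $y(4)=y(20)=0$ whose graph meets $\{\varphi>0\}$. After multiplying $\varphi$ by a large constant, the integrand $G_1=G_0-\varphi$ satisfies

$$I^{G_1}(4,20,y)<-32. \tag{6.2}$$

Proposition 2.3 provides real analytic functions $g_i=G_i+h_i$, $i=0,1$, with

$$|h_i|\le e^{-|t|},\qquad |\nabla h_i|\le1,\qquad -\tfrac14(f_0)_{uu}\le(h_i)_{uu}\le\tfrac14(f_0)_{uu}. \tag{6.3}$$

For $s\in[0,1]$ put
$$g_s=(1-s)g_0+sg_1=G_0-s\varphi+h_s.$$
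Then $g_s$ is real analytic and $h_s$ satisfies (6.3). By (B1), $\frac14(f_0)_{uu}\le(g_s)_{uu}\le\frac54(f_0)_{uu}$.

**Step 2. Choice of the parameter.** Let $\mathcal S_s$ be the nonempty set of solutions for $g_s$ on $[4,20]$ with both end values $0$. Put $m(v)=\max_{[11,13]}|v|$.

Let $v\in\mathcal S_s$, and suppose that $s=0$ or $m(v)\le S$. Then $s\varphi$ vanishes along $v$. For every competitor $w$ on $[8,16]$,
$$I^{f_0}(8,16,v)\le I^{g_s}(8,16,v)+8\le I^{g_s}(8,16,w)+8\le I^{f_0}(8,16,w)+16.$$
By (6.1), $m(v)<S$.

On the other hand, every $v\in\mathcal S_1$ has $m(v)>S$. Otherwise $I^{g_1}(4,20,v)\ge-16$, whereas $I^{g_1}(4,20,y)<-16$ by (6.2).

Consider the sets
$$\Sigma_-=\{s:\ m(v)\le S\text{ for some }v\in\mathcal S_s\},\qquad \Sigma_+=\{s:\ m(v)\ge S\text{ for some }v\in\mathcal S_s\}.$$
They cover $[0,1]$, with $0\in\Sigma_-$ and $1\in\Sigma_+$. They are also closed. Indeed, $|g_s-g_{s'}|\le C|s-s'|$ everywhere. So if $s_j\to s$ and $v_j\in\mathcal S_{s_j}$, then $(v_j)$ is a minimizing sequence for $g_s$, and a subsequence converges uniformly to an element of $\mathcal S_s$.

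By connectedness there is $s\in\Sigma_-\cap\Sigma_+$. Fix it, and take $v_\pm\in\mathcal S_s$ with $m(v_-)<S\le m(v_+)$. Put $d=\max|v_+-v_-|>0$.

**Step 3. Membership in $\mathcal T(\ell,\Theta)$.** Since $g_s\ge f_0/2-C$, there are constants $C'\ge1$ and $C''$ for which
$$f=C'g_s+C''$$
satisfies (A.ii). The integrands $f$ and $g_s$ have the same solutions.

The function $f$ and its first derivatives are bounded when $(x,u)$ is bounded. This gives (A.i) and (A.iv). Properties (B1), (B2) and (6.3) give (1.2) and an estimate of the form (3.1), hence also (A.iii). Finally, $|f_u|\ge(|(G_0)_u|-1)_+$, so (B2) and the monotonicity of $\Theta$ give (1.3).

**Step 4. The turnpike property.** Fix $K$ and $\epsilon$, and let $L\ge48$ and $\delta\le1$. Let $v$ be a $\delta$-approximate solution for $f$ on $[T_1,T_2]$, with $T_2\ge T_1+2L$ and end values of norm at most $K$. By Proposition 2.1, $|v|$ is bounded in terms of $K$. The constants below depend only on $f$ and $K$.

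Put $\tilde f_0=f_0-f_0(0,0)$, so that $\tilde f_0\ge\ell'(1)|x|^2$. For $t\ge24$ we have $|g_s-f_0|\le e^{-t}$. Let $[t_1,t_2]\subset[T_1+L/2,T_2]$ have length at least $2$. Compare $v$ with the curve that moves affinely to $0$ in unit time, rests there, and returns in unit time. This gives

$$I^{\tilde f_0}(t_1,t_2,v)\le C\big(|v(t_1)|+|v(t_2)|\big)+\delta+2e^{-L/2}. \tag{6.4}$$

In particular, $\int_{T_1+L/2}^{T_2}|v|^2\,dt\le C$. So there are $t_1\in[T_1+L/2,T_1+L]$ and $t_2\in[T_2-L/2,T_2]$ with $|v(t_i)|\le CL^{-1/2}$. For these times, the right-hand side of (6.4) tends to zero as $L\to\infty$ and $\delta\to0$.

Thus $v$ has a uniform modulus of continuity on $[t_1,t_2]$, and its $L^2$ norm there is as small as we please. For suitable $L$ and $\delta$ we conclude that $|v|\le\epsilon$ on $[t_1,t_2]\supset[T_1+L,T_2-L]$. This proves assertion 1.

**Step 5. Nonuniqueness.** Let $v$ be any solution on $[0,T]$, where $T\ge24$. Applying (B3) on $[0,8]$ and on $[16,24]$ shows that $v$ is not Lipschitz and that $v(4)=v(20)=0$. Its restriction to $[4,20]$ therefore belongs to $\mathcal S_s$. Replacing this restriction by $v_-$ or by $v_+$ leaves the cost unchanged. This proves assertion 2.

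By Step 4, Lemma 2.4 and Proposition 2.1, an overtaking optimal function starts at every $z$. The same two replacements leave its cost on $[0,T]$ unchanged for all $T\ge24$. Both resulting functions are overtaking optimal, which proves assertion 3.

Finally, suppose that $f$ had (STP) with turnpike $X$. Take $K>\sup|X|$, $\epsilon=d/3$, and $T$ large. All solutions on $[0,T]$ with end values $X(0)$ and $X(T)$ would then stay within $d/3$ of $X$ throughout $[0,T]$. This contradicts assertion 2, and proves assertion 4. □

## References

[1] J. M. Ball and V. J. Mizel, 'One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation', *Arch. Rational Mech. Anal.* **90** (1985), 325–388.

[2] L. A. Caffarelli and I. Peral, 'On $W^{1,p}$ estimates for elliptic equations in divergence form', *Comm. Pure Appl. Math.* **51** (1998), 1–21.

[3] P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton–Jacobi equations, and optimal control* (Birkhäuser, Boston, 2004).

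[4] F. H. Clarke and R. B. Vinter, 'Regularity properties of solutions to the basic problem in the calculus of variations', *Trans. Amer. Math. Soc.* **289** (1985), 73–98.

[5] R. Gratwick, 'Singular sets and the Lavrentiev phenomenon', arXiv:1503.06694.

[6] R. Gratwick, 'Variations, approximation, and low regularity in one dimension', arXiv:1503.06748.

[7] R. Gratwick and D. Preiss, 'A one-dimensional variational problem with continuous Lagrangian and singular minimizer', *Arch. Ration. Mech. Anal.* **202** (2011), 177–211.

[8] M. A. Sychev, 'Examples of scalar regular variational problems that are unsolvable in the classical sense and satisfy standard growth conditions', *Sibirsk. Mat. Zh.* **37** (1996), 1380–1396.

[9] E. Trélat and E. Zuazua, 'Turnpike in optimal control and beyond: a survey', arXiv:2503.20342.

[10] H. Whitney, 'Analytic extensions of differentiable functions defined in closed sets', *Trans. Amer. Math. Soc.* **36** (1934), 63–89.

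[11] A. J. Zaslavski, 'Existence and uniform boundedness of approximate solutions of variational problems without convexity assumptions', *Dynam. Systems Appl.* **13** (2004), 161–178.

[12] A. J. Zaslavski, 'The structure of approximate solutions of variational problems without convexity', *J. Math. Anal. Appl.* **296** (2004), 578–593.

[13] A. J. Zaslavski, 'The turnpike result for approximate solutions of nonautonomous variational problems', *J. Aust. Math. Soc.* **80** (2006), 105–130.
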